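# A Short Proof of Linear Convergence for SVRG-Extragradient under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the last iterate of the variance-reduced extragradient method (SVRG-EG) for monotone variational inequalities with an error bound. Nan, Gao and Kroer proved that it converges linearly. We give a self-contained proof of about one page, under the same hypotheses and with a better contraction factor. The idea is to apply the error bound at the half-step that the algorithm already computes. Their key lemma is then replaced by one use of nonexpansiveness and one triangle inequality. The same estimates handle the double-loop method. With a separate short argument, they also improve the complexity from $\mathcal O((N+N\bar C^2L^2)\log\frac1\epsilon)$ to $\mathcal O((N+\bar C^2L^2)\log\frac1\epsilon)$.

## 1 INTRODUCTION

Given a compact convex subset $\mathcal Z$ of a Euclidean space $V$ and a monotone operator $F$, the variational inequality (VI) asks for $z^*\in\mathcal Z$ with
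$$\langle F(z^*),z-z^*\rangle\ge0\quad\text{for all }z\in\mathcal Z.\tag{VI}$$
Two-player zero-sum games are a standard example. Their operators are not strongly monotone. However, they are affine and the strategy sets are polyhedral, so the distance to the solution set is controlled by a projection residual [11]. Such an inequality is called an *error bound*.

When $F$ is a sum of $N$ terms, it is natural to sample one term per step. The SVRG-EG method of Alacaoglu and Malitsky [1] does so while keeping a constant stepsize. The main theorem of Nan, Gao and Kroer [7, Theorem 1] says that, under an error bound, each step of this method contracts a weighted squared distance to the solution set in expectation.

Their proof applies the error bound at the centering point $\bar z_k$, an average of the iterate $z_k$ and the snapshot $w_k$. It introduces an auxiliary deterministic step from $\bar z_k$ and compares it with the true step. It then transfers the bound to $z_k$ and $w_k$ separately. These operations create multiples of $\|z_k-w_k\|^2$, which must be cancelled or absorbed.

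We apply the error bound at the half-step $z_{k+1/2}$ instead. The progress of one iteration is measured by the distances from $z_k$ and $w_k$ to this very point, and the same distances bound its residual. No auxiliary sequence or correction term is needed. The chain of twelve displayed estimates behind [7, Lemma 2] is replaced by the two estimates in our Lemma 1. We also derive the descent inequality directly, and the resulting Theorem 1 covers the full parameter range of [7]. Appendices A.1 and A.2 contain the proof, which uses no earlier convergence result.

Two further results reuse these estimates and are not needed for Theorem 1. Appendix A.3 treats the double-loop method. Section 6 removes a factor $N$ from the condition-dependent term of the complexity.

## 2 RELATED WORK

The extragradient method is due to Korpelevich [4]. Tseng [11] obtained linear rates by combining a descent inequality with an error bound, and both [7] and this paper follow that outline. Our derivation of the descent inequality uses the usual pair of three-point inequalities, as in Nemirovski [8].

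Alacaoglu and Malitsky [1, Lemma 2.2] introduced the Lyapunov function for SVRG-EG and proved that it decreases. Nan, Gao and Kroer [7], the closest work to ours, minimized it over the solution set and retained the term $\alpha\|z_k-z_{k+1/2}\|^2$ in the decrease. We use all of these ideas. We know of no other proof of the theorem of [7]. That paper also studies weak sharpness and iterate averaging, which we do not address.

Measuring optimality at the intermediate point is familiar for deterministic methods. It appears in Tseng's forward-backward-forward method [12] and in the hybrid proximal extragradient framework of Solodov and Svaiter [10] and Monteiro and Svaiter [6]. Our observation is that for SVRG-EG this choice also disposes of the outdated snapshot.

Section 6 views the steps between two snapshot updates as approximating a proximal point step [9]. Carmon et al. [2] design their inner loop from this viewpoint. Lu and Yang [5] add averaging and restarts to SVRG-EG and obtain a nearly optimal high-probability rate for sharp saddle-point problems. Our results concern the last iterate of the unmodified method.

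## 3 PRELIMINARIES

We write $\Pi$ for the Euclidean projection onto $\mathcal Z$, $D(\mathcal Z)$ for the diameter of $\mathcal Z$, and $\mathcal Z^*$ for the set of solutions of (VI). The hypotheses are those of [7].

**Assumption 1.** $\mathcal Z^*\ne\emptyset$.

**Assumption 2.** $\mathcal Z$ is convex and compact.

**Assumption 3.** $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'\in\mathcal Z$.

**Assumption 4.** For all $x,x'\in\mathcal Z$, the stochastic oracle $F_\xi$ satisfies $\mathbb E F_\xi(x)=F(x)$ and $\mathbb E\|F_\xi(x)-F_\xi(x')\|^2\le L^2\|x-x'\|^2$.

By Jensen's inequality $F$ is $L$-Lipschitz on $\mathcal Z$, so $\mathcal Z^*$ is closed. We use two standard facts about $\Pi$. It is nonexpansive, and $\Pi(a)$ is the unique point of $\mathcal Z$ with $\langle\Pi(a)-a,x-\Pi(a)\rangle\ge0$ for all $x\in\mathcal Z$. One evaluation of $F$ is charged as $N$ evaluations of $F_\xi$.

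## 4 ALGORITHM

Throughout, the parameters satisfy
$$p\in(0,1],\qquad\alpha\in[0,1),\qquad\gamma\in(0,1),\qquad\tau=\gamma\sqrt{1-\alpha}/L.$$

> **Algorithm 1 (loopless SVRG-EG [1]).** Start from $z_0=w_0\in\mathcal Z$. For $k=0,1,\dots$:
>
> 1. Set $\bar z_k=\alpha z_k+(1-\alpha)w_k$ and $z_{k+1/2}=\Pi(\bar z_k-\tau F(w_k))$.
> 2. Sample $\xi_k$ and set $g_k=F(w_k)+F_{\xi_k}(z_{k+1/2})-F_{\xi_k}(w_k)$.
> 3. Set $z_{k+1}=\Pi(\bar z_k-\tau g_k)$.
> 4. Set $w_{k+1}=z_{k+1}$ with probability $p$, and $w_{k+1}=w_k$ otherwise.

All random draws are independent. We write $\mathbb E_k$ for expectation over the draws of iteration $k$, with $(z_k,w_k)$, and hence $z_{k+1/2}$, held fixed.

## 5 LINEAR CONVERGENCE UNDER ERROR BOUNDS

The residual of a point $z\in\mathcal Z$ is $\mathcal G_\tau(z)=\tau^{-1}(z-\Pi(z-\tau F(z)))$. We need the error bound of [7] only at the stepsize that the algorithm uses.

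**Assumption 5 (Error-Bound Condition).** There are $C_0,\epsilon_0>0$ such that $\operatorname{dist}(z,\mathcal Z^*)\le C_0\|\mathcal G_\tau(z)\|$ whenever $z\in\mathcal Z$ and $\|\mathcal G_\tau(z)\|\le\epsilon_0$.

If $\|\mathcal G_\tau(z)\|>\epsilon_0$, then $\operatorname{dist}(z,\mathcal Z^*)\le D(\mathcal Z)\le D(\mathcal Z)\|\mathcal G_\tau(z)\|/\epsilon_0$. So, with $\bar C=\max\{C_0,D(\mathcal Z)/\epsilon_0\}$ as in [7],
$$\operatorname{dist}(z,\mathcal Z^*)\le\bar C\,\|\mathcal G_\tau(z)\|\quad\text{for all }z\in\mathcal Z.\tag{1}$$

For a weight $\theta\in[0,1]$, define
$$\begin{aligned}
\Phi_k(x)&=\theta\|z_k-x\|^2+(1-\theta)\|w_k-x\|^2,&\qquad d_k&=\min_{x\in\mathcal Z^*}\Phi_k(x),\\
Q_k(x)&=\alpha\|z_k-x\|^2+(1-\alpha)\|w_k-x\|^2,&\qquad q_k&=Q_k(z_{k+1/2}).
\end{aligned}$$
Thus $d_k$ is the quantity $\operatorname{dist}^\theta_{\mathcal Z^*}(z_k,w_k)$ of [7]. The quantity $q_k$ will measure the progress of iteration $k$.

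**Lemma 1.** *Under Assumptions 1–5, for every $\theta\in[0,\alpha]$ and $k\ge0$,*
$$d_k\le\kappa^2q_k,\qquad\text{where}\quad\kappa=\frac1{\sqrt{1-\alpha}}+\frac{(1+\gamma)\bar C}{\tau}.$$

**Theorem 1.** *Under Assumptions 1–5, put $M=\alpha+\frac{1-\alpha}{p}$ and $\theta=\alpha/M$. For every $k\ge0$, Algorithm 1 satisfies*
$$\mathbb E_k\,d_{k+1}\le\Big(1-\frac{1-\gamma^2}{M\kappa^2}\Big)d_k.\tag{2}$$
*In particular,*
$$\mathbb E\,d_{k+1}\le\rho\,\mathbb E\,d_k,\qquad\rho=1-\tau^2\frac{(1-\gamma)\alpha L^2}{(4\bar C^2\alpha L^2+8)\big(\alpha+\frac{1-\alpha}{p}\big)}.\tag{3}$$

**Proof sketch of Theorem 1.** Each projection in Algorithm 1 minimizes $Q_k$ plus a linear function. Adding the two optimality conditions and averaging over the random draws gives
$$M\,\mathbb E_k\,d_{k+1}\le Md_k-(1-\gamma^2)q_k.\tag{4}$$
Lemma 1 turns (4) into (2). Appendices A.1 and A.2 prove the lemma and the theorem in full.

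**Remark.** Inequality (3) is exactly [7, Theorem 1]. The factor in (2) is smaller than $\rho$. It stays below $1$ even at $\alpha=0$, where $\rho=1$.

By the complexity of reaching accuracy $\epsilon\le\frac12$ we mean the expected number of oracle calls needed for $\mathbb E\,d_k\le\epsilon d_0$. Theorem 1 recovers [7, Corollary 1].

**Corollary 1.** *For $N\ge2$, $p=1-\alpha=2/N$ and $\gamma=0.99$, the complexity is $\mathcal O((N+N\bar C^2L^2)\log\frac1\epsilon)$.*

## 6 IMPROVED DEPENDENCE ON $N$

Theorem 1 bounds every single step, including the step just after a snapshot update, when $z_k=w_k$. As $z_k$ moves away from $w_k$, the progress $q_k$ can become much larger. One extra term in the Lyapunov function captures this effect. The proof is in Appendix B.

**Theorem 2.** *In the setting of Theorem 1, let $p\le\frac12$ and $\alpha=1-p$. Then, for every $k\ge0$,*
$$\mathbb E\,d_k\le\frac{14}{13}\Big(1-\frac{1-\gamma^2}{315\,\Lambda}\Big)^kd_0,\qquad\text{where}\quad\Lambda=\Big(\frac1{\sqrt p}+\frac{\bar CL}{\gamma}\Big)^2.$$

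**Corollary 2.** *For $N\ge4$ and the parameters of Corollary 1, the complexity is $\mathcal O((N+\bar C^2L^2)\log\frac1\epsilon)$.*

**Remark.** Nan, Gao and Kroer note that their complexity only matches the bound $\mathcal O(N\bar C^2L^2\log\frac1\epsilon)$ for deterministic extragradient, although SVRG-EG is faster in most of their experiments. Corollary 2 replaces the product of $N$ and $\bar C^2L^2$ by their sum, with no change to the algorithm or its parameters.

---

## A LINEAR CONVERGENCE ANALYSIS

Fix $k$ and drop it from $z_k,w_k,\bar z_k,g_k,Q_k,q_k$. Write $y=z_{k+1/2}$ and $z^+=z_{k+1}$. Expanding the squares gives
$$Q(x)=\|x-\bar z\|^2+\alpha(1-\alpha)\|z-w\|^2.\tag{5}$$
Since $q=Q(y)$ and $\tau^2L^2=\gamma^2(1-\alpha)$, identity (5) and the definition of $Q$ give, respectively,
$$\|\bar z-y\|\le\sqrt q,\qquad\tau L\|w-y\|\le\gamma\sqrt q.\tag{6}$$

### A.1 Proof of Lemma 1

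By the nonexpansiveness of $\Pi$ and (6),
$$\tau\|\mathcal G_\tau(y)\|=\|\Pi(\bar z-\tau F(w))-\Pi(y-\tau F(y))\|\le\|\bar z-y\|+\tau L\|w-y\|\le(1+\gamma)\sqrt q.$$
The weighted $\ell_2$ triangle inequality gives $\sqrt{\Phi_k(x)}\le\sqrt{\Phi_k(y)}+\|y-x\|$ for every $x$. Also $(1-\alpha)\Phi_k\le Q$ term by term, because $\theta\le\alpha$. Minimizing over $x\in\mathcal Z^*$ and applying (1) at $y$, we get
$$\sqrt{d_k}\le\sqrt{\Phi_k(y)}+\operatorname{dist}(y,\mathcal Z^*)\le\Big(\frac1{\sqrt{1-\alpha}}+\frac{(1+\gamma)\bar C}{\tau}\Big)\sqrt q.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

*The two projections.* If $a=\Pi(\bar z-\tau v)$ and $x\in\mathcal Z$, then $\langle a-\bar z+\tau v,x-a\rangle\ge0$. By (5), this is equivalent to
$$\|a-x\|^2\le Q(x)-Q(a)+2\tau\langle v,x-a\rangle.$$
Apply this with $(a,v,x)$ equal to $(z^+,g,x)$ and to $(y,F(w),z^+)$, and add. The terms $Q(z^+)$ cancel, leaving
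$$\|z^+-x\|^2\le Q(x)-q+2\tau\langle g,x-y\rangle+\Big[2\tau\langle g-F(w),y-z^+\rangle-\|y-z^+\|^2\Big].$$
The bracket is at most $\tau^2\|g-F(w)\|^2$, whose expectation is at most $\gamma^2q$ by Assumption 4 and (6). Moreover $\mathbb E_kg=F(y)$, and monotonicity gives $\langle F(y),x-y\rangle\le\langle F(x),x-y\rangle$. Hence
$$\mathbb E_k\|z^+-x\|^2\le Q(x)-(1-\gamma^2)q+2\tau\langle F(x),x-y\rangle\quad\text{for all }x\in\mathcal Z.\tag{7}$$
When $x\in\mathcal Z^*$, the last term is nonpositive.

*The snapshot.* We have $M\Phi_k(x)=\alpha\|z-x\|^2+\frac{1-\alpha}{p}\|w-x\|^2$. So for $x\in\mathcal Z^*$, step 4 of the algorithm and (7) give
$$M\,\mathbb E_k\Phi_{k+1}(x)=\mathbb E_k\|z^+-x\|^2+\frac{(1-\alpha)(1-p)}{p}\|w-x\|^2\le M\Phi_k(x)-(1-\gamma^2)q.$$
Using $d_{k+1}\le\Phi_{k+1}(x)$ and minimizing the right side over $x\in\mathcal Z^*$ proves (4). Since $M\ge1$, we have $\theta\le\alpha$. Lemma 1 therefore gives $q\ge d_k/\kappa^2$, and (2) follows.

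*The constant.* From $(a+b)^2\le2a^2+2b^2$ and $\gamma<1$ we get $\frac{\kappa^2}{1+\gamma}\le\frac2{1-\alpha}+\frac{4\bar C^2}{\tau^2}\le\frac{2+4\bar C^2L^2}{\tau^2L^2}$. Therefore
$$\frac{1-\gamma^2}{\kappa^2}\ge\frac{(1-\gamma)\tau^2L^2}{4\bar C^2L^2+2}\ge\frac{(1-\gamma)\tau^2\alpha L^2}{4\bar C^2\alpha L^2+8}.$$
Taking total expectations in (2) now gives (3). $\blacksquare$

**Proof of Corollary 1.** Here $M\le2$ and $\kappa^2=\frac N2\big(1+\frac{1+\gamma}{\gamma}\bar CL\big)^2$. By (2), $\mathcal O(\kappa^2\log\frac1\epsilon)$ iterations suffice. After $N$ initial oracle calls, each iteration costs $2+pN=4$ calls in expectation. $\blacksquare$

### A.3 Double-loop SVRG-EG

The double-loop method starts from $z^0_0=w^0\in\mathcal Z$. Epoch $s$ performs steps 1–3 of Algorithm 1 for $k=0,\dots,K-1$, starting from $z_0^s$ with the snapshot fixed at $w^s$. It then sets $z_0^{s+1}=z_K^s$ and $w^{s+1}=\frac1K\sum_{k=1}^Kz_k^s$.

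In this subsection, let $M=\alpha+K(1-\alpha)$ and $\theta=\alpha/M$. Let $d^s$ be the quantity $d_0$ formed from the pair $(z_0^s,w^s)$, and let $\mathbb E^s$ denote expectation given that pair.

**Theorem 3.** *Under Assumptions 1–5, with $\kappa_K=\kappa+\sqrt{K/(1-\alpha)}$,*
$$\mathbb E^sd^{s+1}\le\Big(1-\frac{(1-\gamma^2)K}{M\kappa_K^2}\Big)d^s.$$

*Proof.* The proofs of Lemma 1 and (7) hold for any pair $(z,w)\in\mathcal Z^2$, so they apply to every inner step. Put $S=\sum_{k=0}^{K-1}\mathbb E^sq_k$. Summing (7) for a fixed $x\in\mathcal Z^*$ gives
$$\mathbb E^s\Big[\alpha\|z_K^s-x\|^2+(1-\alpha)\sum_{k=1}^K\|z_k^s-x\|^2\Big]\le\alpha\|z_0^s-x\|^2+K(1-\alpha)\|w^s-x\|^2-(1-\gamma^2)S.$$
By convexity, the left side is at least $M\,\mathbb E^sd^{s+1}$. Minimizing over $x$ yields $M\,\mathbb E^sd^{s+1}\le Md^s-(1-\gamma^2)S$.

Lemma 1 with weight $0$, summed over the epoch, gives $K\operatorname{dist}(w^s,\mathcal Z^*)^2\le\kappa^2S$. By (5), $\theta(1-\alpha)\|z_0^s-w^s\|^2\le q_0\le S$. The triangle inequality now gives
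$$\sqrt{d^s}\le\sqrt\theta\,\|z_0^s-w^s\|+\operatorname{dist}(w^s,\mathcal Z^*)\le\kappa_K\sqrt{S/K},$$
and the claim follows. $\blacksquare$

**Remark.** The per-epoch factor derived in [7, Appendix B.3] is $1-\frac{(1-\gamma)K}{16M\tilde C^2}$, where $\tilde C^2=\max\big\{\frac{\bar C^2}{\tau^2},\frac{4K+2}{\alpha(1-\alpha)}\big\}$. Theorem 3 implies that bound, because $\kappa_K\le3\tilde C$.

## B IMPROVED DEPENDENCE ON $N$

### Proof of Theorem 2

We keep the notation of Appendix A.2, now with $1-\alpha=p\le\frac12$. A VI with a continuous, strongly monotone operator on a nonempty closed convex set has exactly one solution [3, Theorem 2.3.3]. So there is a unique $u=u(w)\in\mathcal Z$, the proximal point of $w$, such that
$$\langle\tau F(u)+p(u-w),x-u\rangle\ge0\quad\text{for all }x\in\mathcal Z.\tag{8}$$
Adding (8) for two values of $w$ shows that $u(\cdot)$ is nonexpansive, hence measurable. Define
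$$r=\|w-u\|,\qquad H_k=\|z-u\|^2-r^2,\qquad D_k=Md_k=\min_{x\in\mathcal Z^*}\big(\alpha\|z-x\|^2+\|w-x\|^2\big).$$
By (5), $\alpha p\|z-w\|^2\le q$, and in particular $p\|z-w\|^2\le2q$.

*Decrease.* Taking $x=y$ in (8) gives
$$2\tau\langle F(u),u-y\rangle\le2p\langle u-w,y-u\rangle\le p\|y-w\|^2-pr^2\le q-pr^2.$$
Hence (7) at $x=u$ yields $\mathbb E_k\|z^+-u\|^2\le\alpha\|z-u\|^2+q$. If the snapshot is updated, then $H_{k+1}=0$. Otherwise $u$ and $r$ are unchanged. Thus $\mathbb E_kH_{k+1}=\alpha(\mathbb E_k\|z^+-u\|^2-r^2)$, and
$$\mathbb E_kH_{k+1}-H_k\le-p(1+\alpha)\|z-u\|^2+pr^2+q\le-\tfrac p5r^2+13q.$$
The last step uses $1+\alpha\ge\frac32$, Young's inequality $r^2\le\frac54\|z-u\|^2+5\|z-w\|^2$, and $p\|z-w\|^2\le2q$.

Put $A=14/(1-\gamma^2)$ and $\Psi_k=AD_k+H_k$. Adding $A$ times (4), we obtain
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\big(q+\tfrac p5r^2\big).\tag{9}$$

*Error bound.* By (8), $u=\Pi(u-\tau F(u)-p(u-w))$, so nonexpansiveness gives $\tau\|\mathcal G_\tau(u)\|\le pr$. Applying (1) at $u$, we get $\operatorname{dist}(w,\mathcal Z^*)\le(1+p\bar C/\tau)r=\sqrt{p\Lambda}\,r$. Since $1/p\le\Lambda$,
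$$D_k\le2\alpha\|z-w\|^2+3\operatorname{dist}(w,\mathcal Z^*)^2\le\frac{2q}p+3p\Lambda r^2\le15\Lambda\big(q+\tfrac p5r^2\big).\tag{10}$$

*Comparison of $\Psi_k$ and $D_k$.* For $x\in\mathcal Z^*$, (8) and monotonicity give $p\langle u-w,x-u\rangle\ge\tau\langle F(u),u-x\rangle\ge0$. Hence $r\le\|w-x\|$, and so $r^2\le D_k$. By the triangle and Cauchy–Schwarz inequalities, $\|z-w\|^2\le(1+1/\alpha)D_k\le3D_k$. As $-r^2\le H_k\le2\|z-w\|^2+r^2$, it follows that
$$(A-1)D_k\le\Psi_k\le(A+7)D_k\le\frac{21}{1-\gamma^2}D_k.\tag{11}$$

Combining (9), (10) and (11) gives $\mathbb E_k\Psi_{k+1}\le\big(1-\frac{1-\gamma^2}{315\Lambda}\big)\Psi_k$. Since $z_0=w_0$, we have $\Psi_0=AD_0$. Iterating, and using the lower bound in (11) together with $A/(A-1)\le\frac{14}{13}$, proves the theorem. $\blacksquare$

### Proof of Corollary 2

With $p=2/N$ and $\gamma=0.99$, we have $\Lambda\le N+2\bar C^2L^2/\gamma^2$. By Theorem 2, $\mathcal O(\Lambda\log\frac1\epsilon)$ iterations suffice. As before, they cost $4$ oracle calls each in expectation, after $N$ initial calls. $\blacksquare$
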